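\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\A{\mathcal{A}}
\def\bhat{\hat{\beta}}
\def\bstar{\beta^*}
\def\eps{\varepsilon}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}

\title{How long can the optimistic rate last?\\ Learning curves of $\ell_1$-regularized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foygel and Srebro showed that, without restricted isometry, $\ell_1$-regularized regression cannot beat the optimistic rate $\frac{\log p}{n}+\sigma\sqrt{\frac{\log p}{n}}$ by more than logarithmic factors. We determine how far their lower bound can be raised when one distribution must serve for all sample sizes $C\log p\le n\le\sqrt p$. We work with Gaussian covariates of variance at most one, $\|\bstar\|_1\le1$, and Gaussian noise of level $\sigma\le1$. If the covariance has spectral norm at most $2$, as in their example, the answer is of order $\frac{1}{n\log p}+\frac{\sigma}{\sqrt{n\log p}}$. A $2$-sparse example forces this error at all these $n$ and for every tuning, and no example forces more at all of them. If the spectral norm may be as large as $\kappa\le p$ and $\sigma=0$, the answer is of order $\frac{\log p+\log^3\kappa}{n\log^2p}$. In both cases we give matching bounds on the whole learning curve. The obstruction is a conservation law. When $\log\kappa=o((\log p)^{1/3})$, the area under the suitably scaled learning curve of the square-root Lasso is $(B_0+o(1))\sqrt{2\log p}$, where $B_0$ is the least $\ell_1$-norm of an optimal predictor, whether or not restricted isometry holds. The exponent $1/3$ is sharp.
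\end{abstract}

\section{Introduction}

Let $(x^{(i)},y^{(i)})$, $i=1,\dots,n$, be independent draws from the model
\[
y=x^T\bstar+\sigma z,\qquad x\sim N(0,\Sigma),\quad z\sim N(0,1),
\]
with $x\in\R^p$ independent of $z$. We fix the scale by assuming throughout that
\begin{equation}\label{eq:class}
\max_j\Sigma_{jj}\le1,\qquad \|\bstar\|_1\le1,\qquad 0\le\sigma\le1,\qquad \|\Sigma\|_{sp}\le\kappa,
\end{equation}
where $2\le\kappa\le p$. It is convenient to measure the quality of a predictor by
\[
\rho(\beta)=\sqrt{\E(y-x^T\beta)^2}-\sigma .
\]
The excess squared error is $\rho^2+2\sigma\rho$. Thus both terms of the optimistic rate $\frac{\log p}{n}+\sigma\sqrt{\frac{\log p}{n}}$ are contained in the single bound $\rho\lesssim\sqrt{\log(p)/n}$. Least squares over an $\ell_1$-ball achieves this bound with no condition on correlations. This was shown for bounded covariates, up to logarithms, by Srebro, Sridharan and Tewari \cite{SST}, and for Gaussian covariates, without the extra logarithms, by Zhou et al.\ \cite{ZKSS}.

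Foygel and Srebro \cite{FS} gave a nearly matching lower bound. In their example $\bstar$ is $2$-sparse, the two relevant covariates are uncorrelated, and $\|\Sigma\|_{sp}\le2$. One additional covariate gives the regression function a second representation, which is cheaper in $\ell_1$-norm but dense, with coefficients of order $1/(j\log p)$. The example depends only on the number of covariates in use. If this number is kept at $p$, their argument gives excess error at least of order
\begin{equation}\label{eq:FS}
\frac{1}{n\log^2p}+\frac{\sigma}{\sqrt n\log^2p}
\end{equation}
for every tuning, and over a polynomially long range of sample sizes.

Later work has extended such lower bounds in several directions. Slow rates are known for fixed designs \cite{DHL}, and for local minima under general coordinate-separable penalties \cite{ZWJ}. There are lower bounds in terms of compatibility constants \cite{Bellec,vdG}, and sharp design-dependent results for estimation error \cite{PM,LS}. These results treat one sample size at a time, and the hard examples are built for that sample size. They do not say how bad the learning curve of a single distribution can be. The distinction between the two kinds of lower bound is familiar in classification \cite{AL}.

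Here we ask how much of the gap between \eqref{eq:FS} and the optimistic rate can be closed by a single distribution. The answer depends on the bound on $\|\Sigma\|_{sp}$, which appears in \cite{FS} only as a normalization. Over the range $C\log p\le n\le\sqrt p$ we find the following.

\begin{itemize}
\item {\bf Bounded spectral norm.} For $\kappa=2$, the bound \eqref{eq:FS} can be raised to
\[
\frac{1}{n\log p}+\frac{\sigma}{\sqrt{n\log p}},
\]
and no further. This is the optimistic rate with $\log p$ moved to the denominator. In the noiseless case, a loss of $\log^2p$ against the optimistic rate is therefore unavoidable.

\item {\bf Growing spectral norm.} For $\sigma=0$, the best bound of this kind is of order $(\log p+\log^3\kappa)/(n\log^2p)$. Strong correlations have no effect on it until $\log\kappa$ reaches $(\log p)^{1/3}$. The full optimistic rate can persist only when $\kappa$ is a power of $p$.

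\item {\bf The whole curve.} In both cases we identify, up to constants, all curves that can lie below the learning curve of a single distribution. A distribution has one unit of weight to divide among the ranges $[2^\ell,2^{\ell+1})$, where it is worth $\sqrt{\log p}$, and one unit to divide among the ranges $[\kappa^k,\kappa^{k+1})$, where it is worth $\sqrt{\log\kappa}$.
\end{itemize}

Behind these statements is a conservation law. Plot $\E\rho$ against $\sqrt n$ for the square-root Lasso \cite{BCW}. Below the threshold on $\kappa$, the area under this curve is, to first order, $\sqrt{2\log p}$ times the least $\ell_1$-norm of an optimal predictor. Sparsity and restricted isometry change the shape of the curve, but not its area.

The closest earlier result that we know is due to Pathak and Zhivotovskiy \cite{PZ}. In the Gaussian sequence model, they express the Gaussian width of a convex set as an integral of the risk of least squares over all noise levels. This is a fixed-design counterpart of the law for the $\sigma/\sqrt n$ term. The sequence model has no analogue of the $1/n$ term, which comes from the randomness of the design and is where the spectral norm enters.

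\section{Results}

Write $X\in\R^{n\times p}$ and $\by,\bz\in\R^n$ for the sampled covariates, responses and noise. The letters $c,C,C_0,p_0$ denote positive absolute constants; $c$ and $C$ may change from line to line. As in \cite{FS}, we handle all tunings at once through the following notion.

\begin{definition}
A vector $\beta$ is \emph{Pareto-optimal} if no $\beta'$ has both $\|\by-X\beta'\|_2\le\|\by-X\beta\|_2$ and $\|\beta'\|_1<\|\beta\|_1$.
\end{definition}

This covers every Lasso solution with a positive penalty and every minimum-$\ell_1$-norm interpolator. It also covers every least-norm minimizer of the squared error over an $\ell_1$-ball. The tuning may depend on the data and on the distribution. Set
\[
\N=\{n:\ C_0\log p\le n\le\sqrt p\},\qquad \ell(n)=\lfloor\log_2n\rfloor,\qquad k(n)=\lfloor\log n/\log\kappa\rfloor .
\]
Call a sequence a \emph{budget} if its terms are nonnegative and sum to at most $1$.

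Our first question is which learning curves a $2$-sparse problem can force.

\begin{theorem}\label{thm:lower}
Fix $p\ge p_0$, $\kappa\in[2,p]$, $\sigma\in[0,1]$, and budgets $(\alpha_\ell)_{\ell\ge0}$ and $(\gamma_k)_{k\ge0}$. Let $\bstar=(\frac12,\frac12,0,\dots,0)$. There is a covariance matrix $\Sigma$ with unit diagonal, $\Sigma_{12}=0$ and $\|\Sigma\|_{sp}\le\kappa$ for which the following holds. With probability at least $1-1/p$, for every $n\in\N$, every Pareto-optimal $\beta$ for the sample of size $n$ satisfies
\begin{align}
\rho(\beta)&\ge c\,\alpha_{\ell(n)}\sqrt{\frac{\log p}{n}},\label{eq:lowA}\\
\rho(\beta)&\ge c\,\gamma_{k(n)}\sqrt{\frac{\log\kappa}{n}}-\sigma.\label{eq:lowG}
\end{align}
\end{theorem}

Our second question is whether any problem, sparse or not, can force more. For this it is enough to study one Pareto-optimal estimator, the square-root Lasso
\begin{equation}\label{eq:sqrt}
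\bhat_n\in\arg\min_\beta\ \|\by-X\beta\|_2+\Lambda\|\beta\|_1 .
\end{equation}
Any measurable choice of minimizer is allowed.

\begin{theorem}\label{thm:upper}
Let $\Lambda=1+\sqrt{2\log p}$. For every distribution satisfying \eqref{eq:class} there are budgets $(\alpha_\ell)$ and $(\gamma_k)$ such that, for all $n\ge1$,
\[
\E\rho(\bhat_n)\le C\left(\alpha_{\ell(n)}\sqrt{\frac{\log p}{n}}+\gamma_{k(n)}\sqrt{\frac{\log\kappa}{n}}\right).
\]
\end{theorem}

On $\N$, the two theorems match up to constants if $\sigma=0$ or if $\kappa$ is bounded. If $\sigma>0$ and $\kappa$ is large, the second term is matched only where it exceeds a constant multiple of $\sigma$, and we do not claim that it is sharp elsewhere.

Theorem~\ref{thm:upper} also limits how often the optimistic rate is attained. Unless $\kappa\ge p^{c\eps^2}$, at most $C/\eps$ of the ranges $[2^\ell,2^{\ell+1})$ contain an $n$ with $\E\rho(\bhat_n)\ge\eps\sqrt{\log(p)/n}$.

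Next we compute the area under the curve. Let $\mu_n$ be the mean length of a standard Gaussian vector in $\R^n$, so that $\sqrt{n-1}\le\mu_n\le\sqrt n$. Define
\[
\A=\sum_{n\ge1}\frac{\E\rho(\bhat_n)}{2\mu_n},\qquad B_0=\min\{\|\beta\|_1:\ \Sigma\beta=\Sigma\bstar\}.
\]
Since $1/(2\mu_n)\sim\sqrt{n+1}-\sqrt n$, the sum $\A$ is a discrete form of $\int\E\rho\,d\sqrt n$.

\begin{theorem}\label{thm:area}
Assume \eqref{eq:class}, and let $\Lambda\ge1+\sqrt{2\log p}$. For every $\eps>0$,
\[
\left(\Lambda-\tfrac12\right)B_0\ \le\ \A\ \le\ (1+\eps)\Lambda B_0+C_\eps\log^{3/2}\kappa ,
\]
where $C_\eps$ depends only on $\eps$.
\end{theorem}

Together these results determine the best lower bound of the form \eqref{eq:FS}.

\begin{corollary}\label{cor}
Let $p\ge p_0$, and suppose that $\sigma=0$ or $\log\kappa\le(\log p)^{1/3}$. Then
\[
\sup_{\Sigma,\bstar}\ \min_{n\in\N}\ \sqrt n\ \E\Big[\inf_{\beta\text{ Pareto-optimal}}\rho(\beta)\Big]\ \asymp\ \frac{\sqrt{\log p}+\log^{3/2}\kappa}{\log p}.
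\]
The supremum may be taken over all pairs satisfying \eqref{eq:class}, or only over those with $\bstar$ $2$-sparse and $\Sigma$ equal to the identity on its support.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with both budgets uniform over the indices that occur in $\N$. Then $\alpha_\ell\ge c/\log p$ and $\gamma_k\ge c\log\kappa/\log p$. For the upper bound, apply Theorem~\ref{thm:area} with $\Lambda=1+\sqrt{2\log p}$, and use $\sum_{n\in\N}1/(2\mu_n\sqrt n)\ge c\log p$.
\end{proof}

With this $\Lambda$, Theorem~\ref{thm:area} gives $\A=(B_0+o(1))\sqrt{2\log p}$, uniformly over \eqref{eq:class}, whenever $\log\kappa=o((\log p)^{1/3})$. The noiseless example in the corollary has $\A\ge c\log^{3/2}\kappa$. So the law fails once $\log\kappa/(\log p)^{1/3}\to\infty$.

\section{Proofs}

Let $V=\Sigma^{1/2}$, $\delta(\beta)=V(\bstar-\beta)$ and $\Delta(\beta)=\|\delta(\beta)\|_2$. Then
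\[
\rho(\beta)=\phi(\Delta(\beta)),\qquad\text{where}\quad \phi(t)=\sqrt{\sigma^2+t^2}-\sigma .
\]
The function $\phi$ is convex and increasing on $[0,\infty)$. It satisfies $\phi(t)\le t$, $\phi(at)\le a^2\phi(t)$ for $a\ge1$, and $\phi(t)\ge t^2/3$ for $t\le1$.

We start with the usual optimality conditions, in a form that includes interpolators.

\begin{lemma}\label{lem:dual}
Suppose $X$ has rank $n$ and $\beta\ne0$ is Pareto-optimal. There is a unit vector $a\in\R^n$ such that, with $\lambda=\|X^Ta\|_\infty$,
\[
a^T(\by-X\beta)=\|\by-X\beta\|_2,\qquad X_j^Ta=\lambda\,\mathrm{sign}(\beta_j)\ \text{ whenever }\beta_j\ne0 .
\]
Moreover, $\beta$ minimizes $\|\by-X\beta'\|_2+\lambda\|\beta'\|_1$ over $\beta'$.
\end{lemma}

\begin{proof}
Let $D=\|\by-X\beta\|_2$. The open convex set $\{X\beta':\|\beta'\|_1<\|\beta\|_1\}$ misses the closed ball of radius $D$ around $\by$. Separating them gives a unit vector $a$ with $\lambda\|\beta\|_1+D\le a^T\by$. For every $\beta'$,
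\[
a^T\by=a^T(\by-X\beta')+a^TX\beta'\le\|\by-X\beta'\|_2+\lambda\|\beta'\|_1 .
\]
Hence equality holds at $\beta'=\beta$, and all the claims follow.
\end{proof}

The remaining four lemmas are proved in Section~\ref{sec:lemmas}. The first is a classical fact about Gaussian polytopes, going back to Gluskin \cite{Gluskin}.

\begin{lemma}\label{lem:polytope}
Let $e_1,\dots,e_M$ be independent $N(0,I_n)$ vectors, with $M\ge Cn$. With probability at least $1-e^{-n}$, every unit vector $a$ satisfies $\max_j|e_j^Ta|\ge\frac12\sqrt{\log(M/n)}$.
\end{lemma}

\begin{lemma}\label{lem:osc}
Let $N:\R^n\to\R$ be convex and $1$-Lipschitz. Let $\Xi\in\R^{n\times r}$ be a standard Gaussian matrix independent of $\bz$, and put $\Phi(d)=N(\sigma\bz+\Xi d)$. For any $t,\varrho>0$, with probability at least $1-5^re^{-\varrho^2/64}$,
\[
\Phi(d')-\Phi(d)\le2\|\bz\|_2\,\phi(4t)+2\varrho t\qquad\text{whenever }\|d\|_2,\|d'\|_2\le2t .
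\]
\end{lemma}

\begin{lemma}\label{lem:gordon}
Fix $\eta\in(0,\frac1{10}]$, $\beta^\circ\in\R^p$, $D\subset[p]$, and weights $t_j\ge0$ with $e^{-t_j^2/2}\le\frac12$ for $j\notin D$. Suppose that
\[
\nu:=1+|D|+4\sum_{j\notin D}e^{-t_j^2/2}\le5+\eta^2n/16 .
\]
With $H(\beta)=\|\by-X\beta\|_2-\sigma\|\bz\|_2$, define
\[
R=\sup_\beta\Big\{(1-2\eta)\sqrt n\,\rho(\beta)-\sum_jt_j|\beta_j|-H(\beta)\Big\},\qquad R'=H(\beta^\circ)-(1+2\eta)\sqrt n\,\rho(\beta^\circ).
\]
There is a random variable $Q\ge0$ with $\E Q\le4\sigma\nu/(\eta\sqrt n)$ such that, for all $u>0$,
\[
\Pr(R+R'>2u)\le3\Pr(Q\ge u)+C_\eta e^{-c_\eta n}.
\]
\end{lemma}

\begin{lemma}\label{lem:rotate}
Let $M_n$ be the minimum value in \eqref{eq:sqrt}, with $M_0=0$. For all $n\ge1$,
\[
\E M_{n+1}-\E M_{n-1}\le\frac{\sigma+\E\rho(\bhat_n)}{\mu_n}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $C_0=24$. Let $\kappa_0$ and $m_0$ be large absolute constants, and let $p_0$ be large in terms of them.

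If $\kappa<\kappa_0$, it suffices to prove \eqref{eq:lowA}. Indeed, in that case $\alpha'_\ell=(\alpha_\ell+\max\{\gamma_{k(n)}:\ell(n)=\ell\})/C$ is a budget for a suitable $C$, and \eqref{eq:lowA} for $\alpha'$ implies both claims.

\paragraph{The construction.}
We build a Gaussian vector $u\in\R^{p-3}$ from independent pieces, together with a vector $\tau\in\R^{p-3}$.

\begin{itemize}
\item {\bf Blocks.} For each $\ell\in\ell(\N)$, let $A_\ell=\frac1{40}\big(\alpha_\ell+\sqrt{2^{-\ell}\log p}\big)$. Let $m_\ell$ be the least integer $m_\ell\ge m_0$ for which $t_\ell=A_\ell/(12\sqrt{m_\ell})$ satisfies
\begin{equation}\label{eq:m}
\phi(t_\ell)<2^{-14}A_\ell\sqrt{2^{-\ell-1}\log p}.
\end{equation}
Block $J_\ell$ consists of $m_\ell$ independent standard normal coordinates, each with $\tau_j=A_\ell/m_\ell$.

\item {\bf Groups,} used only if $\kappa\ge\kappa_0$. Let $q=\kappa^{1/4}$. For each $i\ge0$ with $q^i\le\sqrt p$, set
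\[
P_i=\lceil q^{i+3/2}\rceil,\qquad \omega_i^2=\min\{\tfrac12,q^{1-i}\},\qquad \Gamma_i=\gamma_{\lfloor i/4\rfloor}/80 .
\]
Group $G_i$ consists of the $2P_i$ coordinates
\[
u_{ij\pm}=\omega_if_i\pm\sqrt{1-\omega_i^2}\,e_{ij},\qquad j=1,\dots,P_i,
\]
where the $f_i$ and $e_{ij}$ are independent standard normals. We put $\tau_{i1+}=\tau_{i1-}=\Gamma_i/2$, and $\tau=0$ on the rest of $G_i$.

\item {\bf The remaining coordinates} are independent standard normals with $\tau_j=0$.
\end{itemize}

Since $\phi(t)\le t$, we have $m_\ell\le\max\{m_0,1+C2^\ell/\log p\}\le2^\ell$. So the blocks use at most $2\sqrt p$ coordinates. The groups use at most $8p^{7/8}$, and at least $p/2$ coordinates remain. Also $\sum A_\ell\le\frac1{20}$ and $\sum\Gamma_i\le\frac1{20}$, so $\|\tau\|_1\le\frac1{10}$.

We will need the reverse of \eqref{eq:m}:
\begin{equation}\label{eq:mrev}
\phi(t_\ell)\ge cA_\ell\sqrt{2^{-\ell}\log p}.
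\end{equation}
If $m_\ell>m_0$, this follows from the minimality of $m_\ell$ and $\phi(\sqrt2t)\le2\phi(t)$. If $m_\ell=m_0$, it follows from $\phi(t_\ell)\ge t_\ell^2/3\ge cA_\ell^2$ and the definition of $A_\ell$.

To make the problem $2$-sparse we use the device of \cite{FS}. Let $w_1,w_2$ be standard normals, independent of each other and of $u$, and set
\[
v=c_\tau\frac{w_1+w_2}{\sqrt2}-u^T\tau,\qquad c_\tau=\sqrt{1-\mathrm{Var}(u^T\tau)}\ge0.99,\qquad x=(w_1,w_2,v,u).
\]
All variances equal one. The covariance of $G_i$ has norm at most $\max\{2P_i\omega_i^2,2\}\le4q^{5/2}\le\kappa-1$. Thus the covariance of $(w_1,w_2,u)$ has norm at most $\kappa-1$. Appending one covariate of unit variance raises the norm by at most one, so $\|\Sigma\|_{sp}\le\kappa$.

\paragraph{Steps common to both bounds.}
Fix $n\in\N$. We show that the two bounds hold for this $n$ with probability at least $1-p^{-2}$; a union bound then finishes the proof.

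Except with probability $(p+1)e^{-n/2}+e^{-n}$, the vector $\bz$ and all columns of $X$ have length at most $2\sqrt n$, and Lemma~\ref{lem:polytope} holds for the remaining coordinates of $u$. Assume this. Then $X$ has rank $n$, and every unit vector $a$ satisfies
\begin{equation}\label{eq:lam}
1\le\tfrac14\sqrt{\log p}\le\|X^Ta\|_\infty\le2\sqrt n .
\end{equation}
Let $\beta=(\beta_1,\beta_2,b,\beta_u)$ be Pareto-optimal, and write $\Delta=\Delta(\beta)$. We have
\begin{equation}\label{eq:res}
y-x^T\beta=\sigma z+\sum_{h=1}^2\Big(\frac12-\beta_h-\frac{c_\tau b}{\sqrt2}\Big)w_h+u^T(b\tau-\beta_u).
\end{equation}
If $\Delta>\frac14$, then $\rho(\beta)\ge\frac1{48}$ and both bounds hold. So assume $\Delta\le\frac14$.

The identity $w_1+w_2=(\sqrt2/c_\tau)(v+u^T\tau)$ has $\ell_1$-cost $2$ on the left and less than $1.6$ on the right. By Pareto-optimality, $\beta_1$ and $\beta_2$ cannot both be positive. The coefficient of the corresponding $w_h$ in \eqref{eq:res} is at most $\Delta\le\frac14$, which gives $b\ge\frac13$.

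Let $a$ and $\lambda$ be given by Lemma~\ref{lem:dual}. Comparing $\beta$ with $0$ gives $\lambda\|\beta\|_1\le\|\by\|_2\le4\sqrt n$. Hence $b\in[\frac13,4\sqrt n]$.

\paragraph{Proof of \eqref{eq:lowA}.}
Write $J,m,t,A$ for $J_\ell,m_\ell,t_\ell,A_\ell$ at $\ell=\ell(n)$, and let $S$ index the other coordinates of $u$. Let $\Xi$ consist of the $m+2$ columns of $X$ belonging to $w_1,w_2$ and $J$. Define
\[
N_{\lambda,b}(\xi)=\min_{\beta'_S}\Big\{\|\xi+X_S(b\tau_S-\beta'_S)\|_2+\lambda\|\beta'_S\|_1\Big\},\qquad \Phi_{\lambda,b}(d)=N_{\lambda,b}(\sigma\bz+\Xi d).
\]
For fixed $(\lambda,b)$, the function $N_{\lambda,b}$ is convex, $1$-Lipschitz, and independent of $(\bz,\Xi)$.

Apply Lemma~\ref{lem:osc} with $\varrho=\sqrt{m\log p}/32$ at every point of a grid of mesh at most $p^{-2}$ in $[1,2\sqrt n]\times[0,4\sqrt n]$, with at most $p^5$ points. The failure probability is at most $p^55^{m+2}p^{-cm}\le p^{-3}$, because $m\ge m_0$ and $p\ge p_0$.

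Suppose $\|d\|_2\le2t$. Then $\|d\|_1\le1$, so the minimizer in $N_{\lambda,b}(\sigma\bz+\Xi d)$ has $\ell_1$-norm at most $\|\sigma\bz+\Xi d+bX_S\tau_S\|_2\le5n$. Thus $\Phi_{\lambda,b}(d)$ is $5n$-Lipschitz in $\lambda$, and it is $\sqrt n$-Lipschitz in $b$. Since $t\ge1/(480n)$, rounding $(\lambda,b)$ to the grid changes it by at most $t/2$. So for all $(\lambda,b)$ in the rectangle and all $\|d\|_2,\|d'\|_2\le2t$,
\begin{equation}\label{eq:osc}
\Phi_{\lambda,b}(d')-\Phi_{\lambda,b}(d)\le64\sqrt n\,\phi(t)+\tfrac18t\sqrt{m\log p}.
\end{equation}

Now suppose that $\Delta\le t$. Let $d$ be the vector of coefficients of $w_1,w_2,u_J$ in \eqref{eq:res}, so $\|d\|_2\le t$. For $j\in J$ we have $b\tau_j\ge4t/\sqrt m$. Hence at most $m/4$ of these $j$ have $\beta_j<2t/\sqrt m$. Lower each of the other $\beta_j$, $j\in J$, by $t/\sqrt m$. This reduces $\|\beta\|_1$ by at least $\frac34t\sqrt m$, and it moves $d$ to a point $d'$ with $\|d'\|_2\le2t$. By the last claim of Lemma~\ref{lem:dual} and by \eqref{eq:lam},
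\[
\Phi_{\lambda,b}(d')-\Phi_{\lambda,b}(d)\ge\tfrac34\lambda t\sqrt m\ge\tfrac3{16}t\sqrt{m\log p}.
\]
Combining this with \eqref{eq:osc} and $t\sqrt m=A/12$, we get
\[
\phi(t)\ge\frac{A}{12\cdot1024}\sqrt{\frac{\log p}{n}} .
\]
Since $n<2^{\ell+1}$, this contradicts \eqref{eq:m}. Therefore $\rho(\beta)\ge\phi(t)$, and \eqref{eq:mrev} gives \eqref{eq:lowA}.

\paragraph{Proof of \eqref{eq:lowG}.}
Here $\kappa\ge\kappa_0$. Put $r=\sigma+\rho(\beta)=\sqrt{\sigma^2+\Delta^2}$.

Let $I$ index the coordinates of $u$ outside the groups. Almost surely, no $n+1$ of the columns $X_j$, $j\in I$, lie on a common affine hyperplane, whatever signs they are given. By Lemma~\ref{lem:dual}, $\beta_I$ therefore has at most $n$ nonzero entries. Let $I_1\subset I$ be a fixed set of $n$ largest entries of $\tau_I$, and let $I_2=I\setminus I_1$. Then
\[
b\|\tau_{I_2}\|_2\le\|b\tau_I-\beta_I\|_2\le\Delta .
\]
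Write $\mathbf e_{ij}\in\R^n$ for the sample of $e_{ij}$. By \eqref{eq:res},
\begin{equation}\label{eq:split}
\by-X\beta=\Xi'd-X_{I_2}\beta_{I_2}-\sum_i\sqrt{1-\omega_i^2}\sum_j(\beta_{ij+}-\beta_{ij-})\mathbf e_{ij}.
\end{equation}
Here the columns of $\Xi'$ are the samples of $z,w_1,w_2$, the $f_i$, the coordinates in $I_1$, and $u_{I_2}^T\tau_{I_2}/\|\tau_{I_2}\|_2$ (omitted if $\tau_{I_2}=0$). The coefficient vector satisfies $\|d\|_2^2\le\sigma^2+2\Delta^2\le2r^2$. The matrix $\Xi'$ is standard Gaussian with at most $3n$ columns, so $\|\Xi'\|_{sp}\le4\sqrt n$ except with probability $e^{-n/2}$.

Let $T_i=\max_j|\mathbf e_{ij}^Ta|$. If $\beta_{ij\pm}>0$, then its column has the largest inner product with $a$ among all columns. All members of $G_i$ share the term $\omega_if_i$, so $\pm\mathbf e_{ij}^Ta=T_i$. In the same way, $\beta_{ij\pm}<0$ implies $\pm\mathbf e_{ij}^Ta=-T_i$. Therefore
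\[
\sum_j(\beta_{ij+}-\beta_{ij-})\mathbf e_{ij}^Ta=T_i\|\beta_{G_i}\|_1 .
\]
Take the inner product of \eqref{eq:split} with $a$. By Lemma~\ref{lem:dual}, both the left side and $a^TX_{I_2}\beta_{I_2}$ are nonnegative. Hence, for every $i$,
\begin{equation}\label{eq:group}
T_i\|\beta_{G_i}\|_1\le8\sqrt n\,r .
\end{equation}

Choose $i$ with $q^i\le n<q^{i+1}$, so that $\lfloor i/4\rfloor=k(n)$. Then $P_i/n\ge\kappa^{1/8}$, and Lemma~\ref{lem:polytope} gives $T_i\ge\frac16\sqrt{\log\kappa}$ except with probability $e^{-n}$. Also $\omega_i^2\ge\min\{\frac12,q/n\}\ge\log(\kappa)/n$. The coefficient of $f_i$ in \eqref{eq:res} is $\omega_i(b\Gamma_i-\sum_{j,\pm}\beta_{ij\pm})$, and it is at most $r$. With \eqref{eq:group}, this gives
\[
\frac{\Gamma_i}{3}\le b\Gamma_i\le\|\beta_{G_i}\|_1+\frac r{\omega_i}\le49\,r\sqrt{\frac n{\log\kappa}},
\]
which is \eqref{eq:lowG}. Since $n\ge24\log p$, the failure probabilities sum to less than $p^{-2}$. \qed

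\subsection{Proof of Theorem~\ref{thm:upper}}

We prove an inequality that holds for every $\Lambda\ge1+\sqrt{2\log p}$, and use it again for Theorem~\ref{thm:area}.

\paragraph{The population problem.}
For $s\ge0$ let
\[
F(s)=\min_\beta\{s\rho(\beta)+\Lambda\|\beta\|_1\},\qquad F[s,s']=F(s')-F(s),
\]
and let $\beta^s$ be a minimizer. The function $F$ is continuous and nondecreasing, with $F(0)=0$ and $F\le\Lambda B_0$. Since $\|\beta^s\|_1\le B_0$ and $\rho(\beta^s)\to0$, compactness gives $F(\infty)=\Lambda B_0$. Testing $F(s/2)$ at $\beta^s$ gives $s\rho(\beta^s)\le2F[s/2,s]$.

By optimality there is a subgradient $g_s$ of $\delta\mapsto s\phi(\|\delta\|_2)$ at $\delta(\beta^s)$ such that $Vg_s\in\Lambda\,\partial\|\beta^s\|_1$. Hence $s\rho(\beta)\ge F(s)-(Vg_s)^T\beta$ for all $\beta$. With $D_s=\{j:|(Vg_s)_j|>1\}$, this implies
\begin{equation}\label{eq:pop}
s\rho(\beta)+\Lambda\|\beta\|_1\ge F(s)+(\Lambda-1)\sum_{j\notin D_s}|\beta_j|\qquad\text{for all }\beta .
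\end{equation}

The spectral norm enters only through the bound $|D_s|\le\|Vg_s\|_2^2\le\kappa\|g_s\|_2^2$. We always have $\|g_s\|_2\le s$. If $\sigma>0$, then $\|g_s\|_2^2=s^2\rho(\rho+2\sigma)/(\rho+\sigma)^2\le2s^2\rho/\sigma$, where $\rho=\rho(\beta^s)$. Thus
\begin{equation}\label{eq:size}
|D_s|\le\kappa s^2,\qquad \sigma|D_s|\le4\kappa s\,F[s/2,s].
\end{equation}

\paragraph{Combining two scales.}
Fix $\eps\in(0,\frac1{10}]$, and set
\[
\eta=\eps^2,\quad K=\frac{\kappa}{\eta^2},\quad s=\sqrt n,\quad s_1=(1-\eps)s,\quad s_2=\frac sK,\quad \theta=\min\Big\{1,\frac{2\sqrt{\log K}}{\Lambda-1}\Big\}.
\]
Since $\Lambda\ge2$, we have $\theta\Lambda\le4\sqrt{\log K}$.

The set $D_{s_2}$ has far fewer than $n$ elements, so it needs no penalty to prevent overfitting. The set $D_{s_1}$ has at most $\kappa n$ elements, so it needs a penalty of order $\sqrt{\log K}$ only. Accordingly, let
\[
t_j=(\Lambda-1)\big((1-\theta)\mathbf 1\{j\notin D_{s_1}\}+\theta\,\mathbf 1\{j\notin D_{s_2}\}\big).
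\]
Average \eqref{eq:pop} at $s_1$ and $s_2$ with weights $1-\theta$ and $\theta$. Since $s_2\le s_1\le s$,
\begin{equation}\label{eq:two}
s_1\rho(\beta)+\Lambda\|\beta\|_1-\sum_jt_j|\beta_j|\ge F(s_1)-\theta F[s_2,s].
\end{equation}

We apply Lemma~\ref{lem:gordon} with $D=D_{s_2}$ and $\beta^\circ=\beta^{(1+2\eta)s}$. For $j\notin D$, the quantity $e^{-t_j^2/2}$ is at most $1/p$ if $j\notin D_{s_1}$, and at most $\max\{1/p,K^{-2}\}$ otherwise. So by \eqref{eq:size},
\[
\nu\le5+|D_{s_2}|+4|D_{s_1}|/K^2\le5+5\kappa n/K^2\le5+\eta^2n/16 ,
\]
and the lemma applies. The second part of \eqref{eq:size} gives
\[
\E Q\le\frac{C}{\eta s}+C\eta\big(F[s_1/2,s_1]+F[s_2/2,s_2]\big).
\]

By the definition of $\bhat_n$,
\[
H(\bhat_n)+\Lambda\|\bhat_n\|_1\le H(\beta^\circ)+\Lambda\|\beta^\circ\|_1=F((1+2\eta)s)+R'.
\]
Bound $H(\bhat_n)$ from below using the definition of $R$, and subtract \eqref{eq:two}. This gives
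\[
Y:=(\eps-2\eta)s\rho(\bhat_n)-F[s_1,(1+2\eta)s]-\theta F[s_2,s]\le R+R'.
\]

We also need a crude bound. Comparing $\bhat_n$ with $\bstar$ gives $\|\bhat_n\|_1\le1+\|\bz\|_2$, so
\begin{equation}\label{eq:crude}
\rho(\bhat_n)\le\|\bhat_n-\bstar\|_1\le2+\|\bz\|_2 .
\end{equation}
Lemma~\ref{lem:gordon} and Markov's inequality now give
\[
\Pr(Y>2u)\le3\Pr(Q\ge u)+\min\{C_\eta e^{-c_\eta n},\,Cn^2/u^2\}.
\]
Integrating over $u>0$, we get $\E Y\le6\E Q+C_\eps/s$. In summary,
\begin{multline}\label{eq:key}
(\eps-2\eta)\sqrt n\,\E\rho(\bhat_n)\le F[s_1,(1+2\eta)s]+\theta F[s/K,s]\\
+C\eta\big(F[s_1/2,s_1]+F[s_2/2,s_2]\big)+C_\eps/s .
\end{multline}

\paragraph{The budgets.}
Take $\eps=\frac1{10}$, so that $K=10^4\kappa\le\kappa^{15}$, and take $\Lambda=1+\sqrt{2\log p}$. With $s=\sqrt n$, define
\[
\tilde\alpha_\ell=\frac1\Lambda\max_{\ell(n)=\ell}\Big\{F[\tfrac s4,2s]+F[\tfrac{s}{2K},\tfrac sK]+\tfrac1s\Big\},\qquad \tilde\gamma_k=\frac1\Lambda\max_{k(n)=k}F[\tfrac sK,s].
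\]
Each point of $(0,\infty)$ lies in the intervals appearing here for only boundedly many values of $\ell$, and likewise of $k$. Since $F(\infty)\le\Lambda$, both sequences have sum at most $C$. By \eqref{eq:key},
\[
\sqrt n\,\E\rho(\bhat_n)\le C\Lambda\tilde\alpha_{\ell(n)}+C\sqrt{\log K}\,\tilde\gamma_{k(n)} .
\]
Dividing the two sequences by a constant proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:area}}

\paragraph{The upper bound.}
We keep the notation above, with $\eps\le\frac1{10}$. By \eqref{eq:crude}, the terms of $\A$ with $n\le1+1/\eta$ contribute at most $C_\eps$. For larger $n$ we have $1/(2\mu_n\sqrt n)\le(1+\eta)/(2n)$.

For $0<a<a'$, write each increment of $F$ as an integral against $dF$ and exchange the sum and the integral. This gives
\[
\sum_{n>1+1/\eta}\frac{F[a\sqrt n,a'\sqrt n]}{2n}\le\Lambda B_0\Big(\log\frac{a'}a+\eta\Big).
\]
Applying this to each term of \eqref{eq:key}, we obtain
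\[
\A\le C_\eps+\frac{1+\eta}{\eps-2\eta}\,\Lambda B_0\Big(\log\frac{1+2\eta}{1-\eps}+C\eta+\theta(\log K+1)\Big).
\]
Recall that $\eta=\eps^2$, $\theta\Lambda\le4\sqrt{\log K}$ and $B_0\le1$. The right side is therefore at most $(1+C\eps)\Lambda B_0+C_\eps\log^{3/2}\kappa$. It remains to rescale $\eps$.

\paragraph{The lower bound.}
Set $\mu_0=0$. The identity $\mu_n\mu_{n+1}=n$ gives $\mu_{n+1}-\mu_{n-1}=1/\mu_n$. With $L_n=\E M_n-\sigma\mu_n$, Lemma~\ref{lem:rotate} reads
\[
L_{n+1}-L_{n-1}\le\E\rho(\bhat_n)/\mu_n .
\]
Summing, we find $2\A\ge L_{n+1}+L_n-L_1$ for every $n$. Testing $M_1$ at $\beta=0$ gives $L_1\le\mu_1\rho(0)\le B_0$.

For $n>p$, projecting orthogonally to the columns of $X$ shows that $\E\|\by-X\bhat_n\|_2\ge\sigma\mu_{n-p}$. Hence, for any fixed $s$,
\[
L_n\ge\sigma(\mu_{n-p}-\mu_n)+\Lambda\E\|\bhat_n\|_1\ge\sigma(\mu_{n-p}-\mu_n)+F(s)-s\,\E\rho(\bhat_n).
\]
By \eqref{eq:key}, $\E\rho(\bhat_n)\to0$. Letting $n\to\infty$ and then $s\to\infty$ gives $\liminf L_n\ge\Lambda B_0$. Thus $2\A\ge2\Lambda B_0-B_0$. \qed

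\section{Proofs for Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:polytope}}

Let $t=\frac12\sqrt{\log(M/n)}$ and $\psi(u)=\min\{1,(|u|-t)_+\}$, and let $\zeta\sim N(0,1)$. Consider
\[
Z=\sup_{\|a\|_2=1}\Big\{\E\psi(\zeta)-\frac1M\sum_j\psi(e_j^Ta)\Big\}.
\]
Since $\psi$ is $1$-Lipschitz, symmetrization and contraction give $\E Z\le2\sqrt{n/M}$. Also $Z$ is an $M^{-1/2}$-Lipschitz function of $(e_1,\dots,e_M)$. So $Z\le4\sqrt{n/M}$ with probability at least $1-e^{-n}$.

When $M/n$ is large, $\E\psi(\zeta)\ge\Pr(|\zeta|>t+1)>4\sqrt{n/M}$. On the event above, every unit vector $a$ then has $\psi(e_j^Ta)>0$ for some $j$. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}

We use a symmetry argument of Schechtman \cite{Schechtman}. Fix $d$ with $\|d\|_2=4t$, and put $h=(\sigma,d)$, $h'=(\|h\|_2,0)$ and $\bar\Xi=[\bz,\Xi]$. The vectors $h$ and $h'$ have equal length, so $U=\bar\Xi(h+h')/2$ and $U'=\bar\Xi(h-h')/2$ are independent.

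Given $U$, the difference
\[
N(\bar\Xi h)-N(\bar\Xi h')=N(U+U')-N(U-U')
\]
is odd in $U'$, so it has mean zero. It is a Lipschitz function of a standard Gaussian vector, with constant $\|h-h'\|_2\le\sqrt{32}\,t$. Hence it exceeds $\varrho t$ with probability at most $e^{-\varrho^2/64}$. Moreover, $N(\bar\Xi h')-\Phi(0)\le\|\bz\|_2\phi(4t)$. Outside the exceptional event,
\[
\Phi(d)-\Phi(0)\le\|\bz\|_2\phi(4t)+\varrho t .
\]

Take a union bound over a $2t$-net of the sphere of radius $4t$ with at most $5^r$ points. The convex hull of this net contains the ball of radius $2t$. By convexity, the last display then holds on that whole ball. Convexity also gives $\Phi(0)-\Phi(d)\le\Phi(-d)-\Phi(0)$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:gordon}}

Write $s=\sqrt n$ and $X=GV$, with $G$ a standard Gaussian matrix, so that $\by-X\beta=\sigma\bz+G\delta(\beta)$. Let $g\sim N(0,I_p)$ and $\xi\sim N(0,I_n)$ be independent of each other and of the sample.

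As in \cite{ZKSS}, we use Gordon's comparison inequality. In the form of \cite[Theorem 3(i)]{TOH}, with the inner maximum taken over the unit sphere, it states that for fixed $\bz$, compact $T\subset\R^p$, continuous $\psi$ and real $u$,
\[
\Pr\Big(\min_{\delta\in T}\big\{\|\sigma\bz+G\delta\|_2+\psi(\delta)\big\}<u\Big)\le2\Pr\Big(\min_{\delta\in T}\big\{\big\|\sigma\bz+\|\delta\|_2\xi\big\|_2+g^T\delta+\psi(\delta)\big\}\le u\Big).
\]
We let $T$ increase to the range of $V$, and take
\[
\psi(\delta)=\inf_{\beta:\,\delta(\beta)=\delta}\sum_jt_j|\beta_j|-(1-2\eta)s\phi(\|\delta\|_2)-\sigma\|\bz\|_2 .
\]
The first term is a translate of a seminorm, so $\psi$ is continuous. The minimum on the left decreases to $-R$. We now bound the two random terms on the right.

\paragraph{The term in $g$.}
Let $v_j$ be the columns of $V$, so $\|v_j\|_2\le1$. Let $E$ be the span of $V\bstar$ and $\{v_j:j\in D\}$, and let
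\[
\mathcal K=\{g'\in E^\perp:\ |v_j^Tg'|\le t_j\text{ for all }j\notin D\}.
\]
By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the standard Gaussian measure of $\mathcal K$ in $E^\perp$ is at least
\[
\prod_{j\notin D}\big(1-e^{-t_j^2/2}\big)\ge\exp\Big(-2\sum_{j\notin D}e^{-t_j^2/2}\Big).
\]
By Talagrand's transportation inequality \cite{Talagrand}, the mean squared distance from a standard Gaussian vector to a set of measure $\pi_0$ is at most $2\log(1/\pi_0)$. Adding the component of $g$ in $E$, we get $\E\,\mathrm{dist}(g,\mathcal K)^2\le\nu$. By the definition of $\mathcal K$, for all $\beta$,
\[
g^T\delta(\beta)\ge-\sum_jt_j|\beta_j|-\mathrm{dist}(g,\mathcal K)\,\Delta(\beta).
\]

\paragraph{The term in $\xi$.}
Write $\xi=\zeta\bz/\|\bz\|_2+\xi^\perp$ with $\xi^\perp\perp\bz$, and let $Z=\mathrm{dist}(g,\mathcal K)+|\zeta|$. Then $\E Z^2\le4\nu$ and $\E Z\le4+\eta s/4$. By Gaussian concentration, except with probability $C_\eta e^{-c_\eta n}$ we have $Z\le\eta s$, and both $\|\bz\|_2$ and $\|\xi^\perp\|_2$ lie in $(1\pm\eta/4)s$. Assume this. For $t>0$,
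\[
\sqrt{\sigma^2\|\bz\|_2^2+t^2\|\xi^\perp\|_2^2}-\sigma\|\bz\|_2=\frac{t^2\|\xi^\perp\|_2^2}{\sqrt{\sigma^2\|\bz\|_2^2+t^2\|\xi^\perp\|_2^2}+\sigma\|\bz\|_2}\in(1\pm\eta)s\phi(t).
\]
Therefore, for all $t\ge0$,
\[
\big|\,\|\sigma\bz+t\xi\|_2-\sigma\|\bz\|_2-s\phi(t)\big|\le\eta s\phi(t)+t|\zeta| .
\]
Also, since $Z\le\eta s$,
\[
\sup_{t\ge0}\{Zt-\eta s\phi(t)\}=\sigma\big(\eta s-\sqrt{\eta^2s^2-Z^2}\big)\le Q:=\frac{\sigma Z^2}{\eta s}.
\]

Combining these bounds, the minimum on the right of Gordon's inequality is at least $-Q$. Averaging over $\bz$ gives $\Pr(R>u)\le2\Pr(Q\ge u)+C_\eta e^{-c_\eta n}$.

Finally, $(\bz,G\delta(\beta^\circ))$ has the same law as $(\bz,\Delta(\beta^\circ)\xi)$. So the last two displays also give $\Pr(R'>u)\le\Pr(Q\ge u)+C_\eta e^{-c_\eta n}$. \qed

\subsection{Proof of Lemma~\ref{lem:rotate}}

The argument rotates one observation into another, in the spirit of the Cauchy--Crofton formula. Let $h(\beta)=(\sigma,\delta(\beta))\in\R^{p+1}$, so that $\|h(\beta)\|_2=\sigma+\rho(\beta)$. For a matrix $W$ with $p+1$ columns, let
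\[
M(W)=\min_\beta\{\|Wh(\beta)\|_2+\Lambda\|\beta\|_1\}=\max_{\|a\|_2\le1}\inf_\beta\{a^TWh(\beta)+\Lambda\|\beta\|_1\}.
\]
Let $\xi_1,\dots,\xi_{n+1}$ be independent standard Gaussian rows. We may realize $M_j$ as the value of $M$ on the first $j$ rows. Let $W_\vartheta$ have rows $\xi_1,\dots,\xi_{n-1}$ and $\xi_n\cos\vartheta+\xi_{n+1}\sin\vartheta$, and put $f(\vartheta)=M(W_\vartheta)$. The function $M$ is locally Lipschitz, so $f$ is Lipschitz. It has period $\pi$.

Take a minimizer $\beta$ for the first $n-1$ rows. For some $\vartheta$, the last row of $W_\vartheta$ is orthogonal to $h(\beta)$. Hence $\min f\le M_{n-1}$.

Next take a maximizer $a$ for all $n+1$ rows, and write $(a_n,a_{n+1})=a'(\cos\vartheta,\sin\vartheta)$. Testing $M(W_\vartheta)$ with $(a_1,\dots,a_{n-1},a')$ gives $\max f\ge M_{n+1}$. By periodicity,
\begin{equation}\label{eq:tv}
2(M_{n+1}-M_{n-1})\le\int_0^\pi|f'(\vartheta)|\,d\vartheta .
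\end{equation}

Fix $\vartheta$. The matrix $W_\vartheta$ is standard Gaussian and is independent of $\xi'=-\xi_n\sin\vartheta+\xi_{n+1}\cos\vartheta$. Almost surely $M$ is differentiable at $W_\vartheta$; let $L$ be its gradient there. Then $f'(\vartheta)$ is the inner product of $\xi'$ with the last row of $L$.

For any minimizer $\bhat$, any matrix $W'$ and any $t>0$, we have $M(W_\vartheta+tW')\le M(W_\vartheta)+t\|W'h(\bhat)\|_2$. Hence $\langle L,W'\rangle\le\|W'h(\bhat)\|_2$ for all $W'$. This forces $L=a\,h(\bhat)^T$ for some $a$ with $\|a\|_2\le1$. In particular, $L$ has rank at most one and $\|L\|_F\le\sigma+\rho(\bhat)$.

Since $M(OW)=M(W)$ for orthogonal $O$, the matrices $L$ and $OL$ have the same law. One coordinate of a uniform unit vector in $\R^n$ has mean absolute value $\sqrt{2/\pi}/\mu_n$. So the last row of $L$ has mean length $\sqrt{2/\pi}\,\E\|L\|_F/\mu_n$, and
\[
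\E|f'(\vartheta)|=\frac2\pi\cdot\frac{\E\|L\|_F}{\mu_n}\le\frac2\pi\cdot\frac{\sigma+\E\rho(\bhat_n)}{\mu_n}.
\]
Taking expectations in \eqref{eq:tv} completes the proof. \qed

\end{document}
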